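\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm,a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Doubly exponential convergence\\ in the fair division problem for charges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider envy-free division of an interval between $r\ge3$ participants whose criteria are non-atomic charges (signed measures). The Hahn--Jordan decompositions are not given. A participant can only evaluate an interval or mark the first point at which an arbitrary prescribed value is reached, and every cut costs a query. If each charge has total value $1$ and total variation at most $K\ge2$, an exact solution can be found deterministically with $2r\log_2\log_2K+c_r$ queries, where $c_r$ depends only on $r$. An explicit example shows that $\lfloor r/3\rfloor\log_2\log_2K-O(r\log r)$ queries are necessary, even for randomized algorithms. Consequently, for fixed $r$, the best possible rate at which the envy (relative to the total variation) decreases with the number of queries is doubly exponential.
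\end{abstract}

\section{Introduction}

A resource to be divided may contain both desirable and undesirable parts, and the participants need not agree which are which. Their criteria are then described by charges. A division in which nobody prefers the share of another is known to exist. We ask how much must be learned about the charges in order to find one.

For ordinary measures, the number of questions can be bounded in terms of the number $r$ of participants alone. This was proved in 2016 by H.~Aziz and S.~Mackenzie \cite{AM}, and for negative measures in \cite{DFHY}. In 2026 the proof was simplified \cite{Ps}, and the bound was reduced first to a single exponential \cite{YB} and then to a polynomial \cite{MS,Az}.

The study of a pie with parts of both signs was begun by E.~Segal-Halevi \cite{SH}. M.~Blank and M.~Polyakov \cite{BP} gave an exponentially convergent algorithm for any number of non-atomic charges. It starts from the Hahn--Jordan decompositions of all the charges. As they point out, once these are available, the finite algorithms for measures can be used as well. However, the Hahn sets may be arbitrary Borel sets, and finitely many questions about intervals need not reveal them.

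Recently A.~Farhadi and M.~Hajiaghayi \cite{FH} proved that without such information the number of questions cannot be bounded in terms of $r$ alone when $r\ge3$. Their charges have total value $1$ and arbitrarily large total variation. They note that their theorem covers neither charges with a common bound on the variation nor approximation relative to the variation, which is the sense in which the algorithm of \cite{BP} converges.

In this work we settle both cases for every fixed $r\ge3$, in the Robertson--Webb model with leftmost cuts at arbitrary levels. For total value $1$ and variation at most $K$, the cost of an exact solution is of order $r\log\log K$, up to an additive term depending only on $r$. For variation $1$ and envy at most $\varepsilon$, the cost is of order $r\log\log(1/\varepsilon)$ in the same sense. Thus exponential convergence can be improved to doubly exponential convergence without the Hahn sets, and no further.

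The reason is that only one number per participant is missing, namely the order of magnitude of $\max_t|\psi_i([0,t])|$. There are about $\log K$ possible orders, and binary search finds the right one. The example shows that such a search is unavoidable. The main work is to show that a bounded number of queries suffices after it, although the charges may still change sign on every scale.

Several ingredients are borrowed. The obstruction in Lemma~\ref{l:core}, an unsplit interval preceded by parts that are good for one participant and very bad for the others, is the one used in \cite{FH}. The upper bound measures progress by irrevocable advantages \cite{BT,AM}, which are created one at a time, as in \cite{Ps}, from disagreements between participants \cite{RW} or by reassigning shares. We also use rounding in the style of Beck and Fiala \cite{BF} (see \cite{AG} for its use in division problems), and payments obtained from an optimal assignment \cite{HS} (compare \cite{MS}). No earlier division algorithm is used as a subroutine.

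Section~2 describes the model and states the results, and Section~3 collects three combinatorial lemmas. The example is constructed in Section~4. The algorithm occupies Sections~5 and~6.

\section{Formulation of the problem. Queries and strong solutions}

Let $M=[0,1]$, and let $\psi_1,\dots,\psi_r$ be finite non-atomic Borel charges on $M$, with total variations $|\psi_i|(M)$. Single points have value zero, so we ignore common endpoints of intervals.

\begin{definition}
The \emph{envy} of the $i$th participant in a partition $\{F_j\}_{j=1}^r$ of $M$ is $\max_j\psi_i(F_j)-\psi_i(F_i)$. Following \cite{BP}, we call a partition a \emph{strong solution} if all envies are zero.
\end{definition}

An algorithm may address two kinds of \emph{queries} to the $i$th participant \cite{RW,LLSW}:
\begin{itemize}
\item \emph{evaluation}: given $x\le y$, report $\psi_i([x,y])$;
\item \emph{cut}: given $x$ and any real $\alpha$, report the smallest $y\ge x$ with $\psi_i([x,y])=\alpha$, or say that there is none.
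\end{itemize}
Computations with real numbers are free. The output is a partition of $M$ into finite unions of intervals. Each endpoint, other than $0$ and $1$, must have occurred in a query or an answer.

The model of \cite{FH} differs in two respects. There the level $\alpha$ must lie between $0$ and the value of a specified interval, and the endpoints of the output are free.

\begin{theorem}\label{t:low}
Let $r\ge3$, $g=\lfloor r/3\rfloor$ and $K\ge24$. Suppose that an algorithm, possibly randomized, makes at most $q$ queries. Suppose also that, whenever $\psi_i(M)=1$ and $|\psi_i|(M)=K$ for all $i$, it makes all envies less than $1$ with probability at least $1/2$. Then
$$q\ge g\,(\log_2\log_2K-\log_2g-7).$$
\end{theorem}

Put $\|M\|_i=\max_t|\psi_i([0,t])|$.

\begin{theorem}\label{t:up}
For every $r$ there are a constant $c_r$ and a deterministic algorithm with the following property. Given $K\ge2$ and numbers $\lambda_i>0$ such that $\lambda_i\le\|M\|_i\le K\lambda_i$ for all $i$, it finds a strong solution, consisting of at most $c_r$ intervals, with at most
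$$2r\log_2\log_2K+c_r$$
queries. In particular, this applies with $\lambda_i=1$ if $\psi_i(M)=1$ and $|\psi_i|(M)\le K$.
\end{theorem}

\begin{corollary}\label{c:rate}
Let $q_r(\varepsilon)$ be the least number of queries that guarantees envy at most $\varepsilon$ for all charges with $|\psi_i|(M)=1$. For each $r\ge3$ there is $c'_r$ such that, for $0<\varepsilon\le1/48$,
$$\lfloor r/3\rfloor\log_2\log_2(1/\varepsilon)-c'_r\le q_r(\varepsilon)\le2r\log_2\log_2(1/\varepsilon)+c'_r .$$
\end{corollary}

\section{Technical means}

\begin{definition}
A \emph{piece} $X$ is a finite list of disjoint intervals, called its \emph{segments}. Its \emph{amplitude} $\|X\|_i$ is the maximum of $|\psi_i(J)|$ over all initial parts $J$ of its segments, including the whole segments.
\end{definition}

Any interval contained in a segment of $X$ has $\psi_i$-value at most $2\|X\|_i$ in absolute value. We cannot compute the amplitude, but for a given $\theta>0$ two cuts per segment decide whether $\|X\|_i\ge\theta$. If so, they also give the first initial part of value $\pm\theta$. After the binary search of Section~6, every new point is evaluated by all participants, so the values of all constructed sets are known.

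\begin{lemma}\label{l:sel}
Let $h_1,\dots,h_k$ be real functions on a finite set $P$ with $|P|>kn$. There are a partition $P=P_0\sqcup\dots\sqcup P_k$ and numbers $\theta_i$ such that, for $i=1,\dots,k$, we have $|P_i|=n$, $h_i\ge\theta_i$ on $P_i$, and $h_i\le\theta_i$ on $P_0$.
\end{lemma}

\begin{proof}
For $i=1,\dots,k$ in turn, let $P_i$ consist of the $n$ remaining elements with the largest values of $h_i$, and let $\theta_i$ be the least of these values.
\end{proof}

\begin{definition}
A \emph{division} is a tuple $A=(A_1,\dots,A_k)$ of disjoint finite unions of intervals, called \emph{shares}. A family of divisions \emph{shatters} disjoint pieces $X_1,\dots,X_n$ if, for every \emph{pattern} $\sigma\colon\{1,\dots,n\}\to\{1,\dots,k\}$, it contains a division with $X_p\subset A_{\sigma(p)}$ for all $p$.
\end{definition}

Shattering survives when pieces are discarded, shortened, or united (their lists of segments being joined). Moreover, the divisions having a prescribed pattern on some of the pieces shatter the remaining ones.

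\begin{lemma}\label{l:col}
If a family shattering $cn$ pieces is split into $c$ classes, then one of the classes shatters $n$ of these pieces.
\end{lemma}

\begin{proof}
Split the pieces into $c$ groups of size $n$. If the statement fails, then for each $u$ some pattern on the $u$th group is not realized in the $u$th class. A division realizing all these patterns belongs to no class, a contradiction.
\end{proof}

\begin{lemma}\label{l:bal}
For all $k,n$ there is $N$ with the following property. Consider a collection of disjoint pieces, their number divisible by $k$, of which $N$ are distinguished. Suppose that the $\psi_i$-values of any two pieces differ by at most $\eta_i$, $i=1,\dots,k$. Then there is a family of ways to deal out all the pieces to $k$ shares that shatters $n$ distinguished pieces, and in which the $\psi_i$-values of any two shares differ by at most $(2k^2+1)\eta_i$.
\end{lemma}

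\begin{proof}
For large $N$, the pigeonhole principle gives $kn$ distinguished pieces whose $\psi_i$-values differ by at most $\eta_i/n$ for all $i$. Place $n$ of them according to an arbitrary pattern, and use the others to bring each share to $n$ pieces. So far the shares differ by at most $\eta_i$.

Group the remaining pieces into $k$-tuples. Each tuple will be dealt out, one piece per share, by one of the $k$ cyclic shifts. Consider nonnegative weights on the shifts, with sum $1$ for each tuple, under which all shares receive the same $\psi_i$-value for every $i$. Uniform weights have this property. It is expressed by at most $k^2$ linear equations, so at a vertex of the resulting polytope at most $k^2$ tuples have more than one nonzero weight. Choosing one shift for each of these changes the value of a share by at most $k^2\eta_i$.
\end{proof}

\section{Lower bound for the case of $r\ge3$ charges}

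We first define the charges of a triple of participants, numbered $1,2,3$. Let $v^t\in\mathbb R^3$ have coordinate $1$ in position $i\equiv t\pmod3$ and $-2$ in the other two positions. Put
$$\gamma^0=0,\qquad \gamma^t=\gamma^{t-1}+4^tv^t .$$
The line segment from $\gamma^{t-1}$ to $\gamma^t$ is called the $t$th \emph{step}. Since $\sum_{u<t}4^u<4^t/3$, we have $|\gamma^t_i|<3\cdot4^t$. We also have $\gamma^t_i>4^t/3$ for $i\equiv t$, and $\gamma_i^t<-4^t$ otherwise. Hence, for every $m$,
\begin{equation}\label{e:sweep}
\text{during steps $m+3$ and $m+4$ each coordinate covers } [-3\cdot4^m,\,3\cdot4^m].
\end{equation}

Fix an integer $B$, and put $h=\lfloor\log_4(K/6)\rfloor\ge1$. Let $I_1=[0,1)$, and let $I_{t+1}$ be one of the $B$ equal half-open parts of the right half of $I_t$. Given $m\in\{1,\dots,h\}$, define the vector function $G(x)=(\psi_i([0,x]))_{i=1}^3$ as follows.
\begin{itemize}
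\item On the left half of $I_t$, for $t\le m$, it makes the $t$th step at constant speed.
\item On the \emph{core} $I_{m+1}$, it goes from $\gamma^m$ to $(1,1,1)$ along a polygonal line in the cube $[-3\cdot4^m,3\cdot4^m]^3$.
\item Elsewhere it is locally constant.
\end{itemize}
If the core is crossed in a straight line, each variation is less than $6\cdot4^m\le K$. So we can choose the polygonal line to make all three variations exactly $K$. Clearly $\psi_i(M)=1$, and $G$ never leaves the cube.

\begin{lemma}\label{l:core}
If the core lies in a single element $F_z$ of a partition $\{F_l\}_{l=1}^r$, then some member of the triple has envy at least $1$.
\end{lemma}

\begin{proof}
Take two distinct members $i,j$ of the triple, both different from $z$. Every $v^t$ satisfies $2v^t_i+v^t_j\le0$ and $v^t_i+2v^t_j\le0$. Thus the charges $2\psi_i+\psi_j$, $\psi_i+2\psi_j$ and $\psi_i+\psi_j$ are nonpositive outside the core. Using $\psi_i(M)=\psi_j(M)=1$, we obtain
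\begin{multline*}
\psi_i(F_z)-\psi_i(F_i)+\psi_j(F_z)-\psi_j(F_j)\\
=2-(2\psi_i+\psi_j)(F_i)-(\psi_i+2\psi_j)(F_j)-\sum_{l\ne i,j,z}(\psi_i+\psi_j)(F_l)\ge2 .\qedhere
\end{multline*}
\end{proof}

Now let $m$ and all the choices of the intervals $I_t$ be uniform and independent.

\begin{lemma}\label{l:search}
Fix a deterministic algorithm making at most $q$ queries, and fix the charges of the participants outside the triple. The probability that the algorithm addresses at most $q'$ queries to the triple and splits the core is at most $5\cdot2^{q'}/h+4q/B$.
\end{lemma}

\begin{proof}
We follow the run until it ends, or is about to address a $(q'+1)$th query to the triple, or meets one of the \emph{accidents} described below. We maintain a number $d\le m$, initially $1$, such that for fixed $m$ the run so far depends only on $I_1,\dots,I_d$. Note that $I_1,\dots,I_{d+1}$ determine $G$ outside $I_{d+1}$.

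Consider the next query to a member $i$ of the triple. An accident of the first kind occurs if a point named in it lies in $I_{d+1}$. Suppose this is not so. The answer is then determined by $I_1,\dots,I_{d+1}$ in each of these situations:
\begin{itemize}
\item the query is an evaluation;
\item it is a cut starting to the right of $I_{d+1}$;
\item it is a cut whose level $c=G_i(x)+\alpha$ is reached no later than the left end of $I_{d+1}$.
\end{itemize}
In these situations we replace $d$ by $d+1$.

Otherwise, let $t>d$ be the first step after the $d$th during which the $i$th coordinate takes the value $c$. If $m\ge t$, the answer is a point determined by $I_t$, and we replace $d$ by $t$. If $m\le t-5$, then steps $m+3$ and $m+4$ miss $c$, so $|c|>3\cdot4^m$ by (\ref{e:sweep}). The answer is then ``none'', and we replace $d$ by $d+1$.

An accident of the second kind occurs if $m$ equals the old value of $d$ or, in the last situation, if $t-4\le m\le t-1$. Barring accidents, the inequality $d\le m$ is preserved. Finally, when the run ends, we count an endpoint of the output lying in $I_{d+1}$ as an accident of the first kind. If there is no accident, the core $I_{m+1}\subset I_{d+1}$ is not split.

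Given $m$ and $I_1,\dots,I_d$, a specified point lies in $I_{d+1}$ with probability at most $1/B$. At most $2q$ points are named in queries, and the output has at most $2q$ interior endpoints. So accidents of the first kind have probability at most $4q/B$.

Now fix the whole sequence $(I_t)$ and let $m$ vary. Each query has at most two accident-free outcomes, and the outcome determines both the answer and the new $d$. Hence there are fewer than $2^{q'}$ histories after which one of the first $q'$ queries to the triple is asked. Each gives an accident of the second kind for at most five values of $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:low}]
Form $g$ disjoint triples with independent random charges as above. Give the remaining participants any fixed admissible charges. In every run some triple receives at most $\lfloor q/g\rfloor$ queries, and by Lemma~\ref{l:core} a successful run splits its core. Applying Lemma~\ref{l:search} to each triple, with the random choices of the algorithm fixed, and averaging, we get
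$$\tfrac12\le g\,(5\cdot2^{q/g}/h+4q/B).$$
Letting $B\to\infty$ gives $2^{q/g}\ge h/(10g)$. It remains to note that $h\ge\frac17\log_2K$ for $K\ge24$.
\end{proof}

\section{Construction of a strong solution from a position}

Consider any $k$ of the participants, renumbered $1,\dots,k$, and a set $E\subset\{1,\dots,k\}^2$. A pair $(i,j)\in E$ means that the $i$th participant still has to compare her share with the $j$th share. Put $E(i)=\{j:(i,j)\in E\}$.

A \emph{matching} is a permutation $\pi$ with $\pi(i)\in E(i)$ for all $i$. We consider only sets $E$ that have a matching. Given a division $A$ and a matching $\pi$, the \emph{leads} of $i$ are the numbers
$$\psi_i(A_{\pi(i)})-\psi_i(A_j),\qquad j\in E(i).$$
A division \emph{solves} $E$ if all leads are nonnegative for some matching.

\begin{definition}
An \emph{$(n,C)$-position} for $E$ consists of a matching $\pi$, numbers $\delta_i\ge0$, disjoint pieces $X_1,\dots,X_n$ and a family $\cA$ of divisions such that
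\begin{itemize}
\item[(a)] each $X_p$ has at most $C$ segments, and $\|X_p\|_i\ge\delta_i$ for all $i$;
\item[(b)] $\cA$ shatters $X_1,\dots,X_n$ (we keep one division for each pattern);
\item[(c)] in each division of $\cA$, all leads of $i$ are at least $-C\delta_i$.
\end{itemize}
All these data, and the values of all shares, are assumed known. A \emph{move} transfers an interval contained in a segment of some $X_p$ from one share to another. To \emph{settle} the position is to find a division that solves $E$ and is obtained by moves from a member of $\cA$.
\end{definition}

The definition imposes no upper bound on the amplitudes. The aim of this section is the following statement.

\begin{proposition}\label{p:main}
For every $E$ and every positive integer $C$ there are $n(E,C)$ and $Q(E,C)$ such that any $(n(E,C),C)$-position for $E$ can be settled with at most $Q(E,C)$ queries and at most $Q(E,C)$ moves.
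\end{proposition}

We use induction on $|E|$, for all $k$ simultaneously. If $E$ is a single matching, or if all $\delta_i$ vanish, every member of $\cA$ solves $E$. From now on we assume the proposition for all smaller sets.

We call a position \emph{derived} from another if its segments lie in the old segments and its divisions are obtained from the old ones by moves. Settling a derived position settles the original one. The proof is a bounded chain of reductions. Each either settles an $(N,C)$-position or produces a derived $(n,C')$-position. The constant $C'$ depends only on $C$ and $E$, while $n$ can be made arbitrarily large by increasing $N$. The numbers of queries and moves are bounded in terms of $N$, $C$ and $E$.

Thus the constants are fixed first, and the numbers of pieces are then chosen backwards from the end of the chain. In the lemmas below, the number of pieces is always assumed to be large enough in this sense.

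Put $\Omega_i=\max_p\|X_p\|_i$, so that $\delta_i\le\Omega_i$. Discarding and uniting pieces do not increase $\Omega_i$. We write $i\to j$ if $i\ne j$ and $\pi(j)\in E(i)$. Every participant is considered reachable from herself along these arrows.

\begin{lemma}\label{l:lead}
For each $C$ there is $H(C)$ with the following property. Suppose that {\rm(a)} and {\rm(b)} hold. Suppose that for each $A\in\cA$ we know a matching satisfying {\rm(c)}, and a pair $(i,j)\in E$ whose lead exceeds $H(C)\Omega_i$; both may depend on $A$. Then the position can be settled.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:col}, we may assume that the matching $\pi$ and the pair $(i,j)$ are the same for all $A$. The lead is positive, so $j\ne\pi(i)$, and we have a position for $E'=E\setminus\{(i,j)\}$. Settle it by induction.

Each move changes $\psi_i(A_{\pi(i)})-\psi_i(A_j)$ by at most $4\Omega_i$. So this difference remains positive if we take $H(C)=4\max_{E'}Q(E',C)$. The new share of $i$ is at least as good for her as the share numbered $\pi(i)$, since $(i,\pi(i))\in E'$. Hence the division solves $E$.
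\end{proof}

To create a large lead we shall transfer many nearly identical intervals. Their values to other participants are beyond our control. The next lemma absorbs these values into the numbers $\delta_i$.

\begin{lemma}\label{l:tr}
Suppose that two initial parts of segments, $Y_p$ and $Z_p$, are marked in each piece of a position; they may be empty or overlap. For any positive integer $T$, we can find an index $p_0$ and a derived position with the same matching and with numbers $\delta'_i\ge\delta_i$, whose divisions belong to $\cA$ and whose pieces are unions of $k$ old pieces, such that the following holds.

Let $a_j,b_j\in[-T,T]$ be integers with $\sum a_j=\sum b_j=0$. Then each division of the new position can be altered, by moves in the unused old pieces, so that every $\psi_i(A_j)$ changes by
$$a_j\psi_i(Y_{p_0})+b_j\psi_i(Z_{p_0})$$
up to an error of at most $\delta'_i$.
\end{lemma}

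\begin{proof}
Apply Lemma~\ref{l:sel} to $h_i(p)=\max(|\psi_i(Y_p)|,|\psi_i(Z_p)|)\le\|X_p\|_i$. Form each new piece by uniting one piece from each of $P_1,\dots,P_k$, and put $\delta'_i=\max(\delta_i,\theta_i)$. Then (a) and (c) hold with the constant $kC$.

On $P_0$, all the marked values lie in $[-\theta_i,\theta_i]$. By the pigeonhole principle, there are $2kT$ indices in $P_0$ on which the values $\psi_i(Y_p)$ agree within $\theta_i/(2T)$ for all $i$, and likewise the values $\psi_i(Z_p)$. Let $p_0$ be one of them. Keep only the divisions with one fixed pattern on these pieces, placing $2T$ of them in each share.

Each share can now give away $T$ intervals $Y_p$ and, from other pieces, $T$ intervals $Z_p$. Let the $j$th share receive $a_j$ intervals of the first type if $a_j>0$, and give away $|a_j|$ of them if $a_j<0$. Do the same with $b_j$ and the second type. The error is at most $2T\cdot\theta_i/(2T)\le\delta_i'$.
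\end{proof}

\begin{lemma}\label{l:disp}
With $Y_p,Z_p$ as above, let $w_l(p)=a\psi_l(Y_p)+b\psi_l(Z_p)$, where $a,b$ are integers bounded in terms of $k$. Suppose that $i\to j$ and $w_i(p)\ge\Omega_i>0$ for all $p$. Suppose also that either $w_j(p)\le0$ for all $p$, or $i$ is not reachable from $j$. Then the position can be settled.
\end{lemma}

\begin{proof}
Renumber the shares so that $\pi$ is the identity. Put $C'=kC+2$, and choose an integer $D>H(C')+C'$. Apply Lemma~\ref{l:tr} with $T=kD\max(|a|,|b|)$, and write $w_l=w_l(p_0)$.

Put $u_l=1$ if $w_l>0$, and $u_l=0$ otherwise. If $i$ is not reachable from $j$, also reset $u_l=0$ for all $l$ reachable from $j$. In both cases $u_i=1$, $u_j=0$, and $(u_l-u_{l'})w_l\ge0$ for every arrow $l\to l'$.

In each division, make the transfer with coefficients $a_l=at_l$ and $b_l=bt_l$, where $t_l=D(ku_l-u_1-\dots-u_k)$. The lead of $l$ over the share $l'$ changes by $kD(u_l-u_{l'})w_l\ge0$, up to an error of $2\delta'_l$. Thus (c) holds with the constant $C'$. The lead of $i$ over the share $j$ is at least $D\Omega_i-C'\delta'_i>H(C')\Omega_i$, so Lemma~\ref{l:lead} applies.
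\end{proof}

The lemma just proved needs an upper bound on the amplitude of one participant. We now obtain such a bound for somebody and propagate it along the arrows.

\begin{lemma}\label{l:cal}
There is an integer $L$, depending only on $k$, with the following property. Suppose that not all $\delta_i$ vanish. Then either the position can be settled, or we can shorten pieces, discard pieces and unite them in groups of at most $2^k$ to get a position with the same $\pi$ and $\delta_i$, together with a sign $s$, a participant $i_0$ and a segment $Y_p$ of each piece, such that:
\begin{itemize}
\item $\Omega_{i_0}=\delta_{i_0}>0$;
\item the set of participants reachable from $i_0$ is strongly connected;
\item every $i$ in this set satisfies
\begin{equation}\label{e:cal}
0<\Omega_i\le L\,s\psi_i(Y_p)\quad\text{for all }p.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
For each piece and each $i$ with $\delta_i>0$, find the least $t$ with $\|X_p\cap[0,t]\|_i\ge\delta_i$. Truncate $X_p$ at the largest of these points. This preserves (a). For a participant who named that point, the amplitude is now exactly $\delta_i$, and the last segment $Y_p$ has value $\pm\delta_i$. Keep a set of pieces for which this participant $i_0$ and the sign $s$ are the same. Then $i_0$ satisfies (\ref{e:cal}) with constant $1$.

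From now on we only discard and unite pieces, and a union inherits the marked segment of one of its constituents. This preserves (\ref{e:cal}) and the equality $\Omega_{i_0}=\delta_{i_0}$.

Suppose that $i$ satisfies (\ref{e:cal}) with an integer constant $L_0$, and that $i\to j$. Put $y_p=s\psi_j(Y_p)$. If $y_p\le0$ for at least half of the pieces, keep these and apply Lemma~\ref{l:disp} with $a=L_0s$, $b=0$.

Otherwise keep an even number of pieces with $y_p>0$, and let $\mu$ be the median of their numbers $y_p$. Unite each piece of the lower half with a piece of the upper half, retaining the marked segment of the former. Now
$$0<y_p\le\mu\le\|X_p\|_j\quad\text{for all }p .$$
For each piece, ask $j$ whether $\|X_p\|_j\ge2L_0y_p$. There are two possibilities.

If the answer is negative for at least half of the pieces, keep these. For each of them
$$0<\Omega_j\le2L_0\mu\le2L_0\|X_p\|_j\le4L_0^2y_p,$$
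so $j$ satisfies (\ref{e:cal}) with the constant $4L_0^2$.

If not, then for at least a quarter of the pieces we obtain an initial part $Z_p$ of a segment with $\psi_j(Z_p)=2L_0s'y_p$ and a common sign $s'$. Keep these, and take $a=2L_0s$, $b=-s'$. Then $w_j(p)=0$ and $w_i(p)\ge2\Omega_i-\Omega_i=\Omega_i$, so Lemma~\ref{l:disp} settles the position.

After at most $k-1$ such rounds, either the position is settled or (\ref{e:cal}) holds for everybody reachable from $i_0$. If this set is not strongly connected, it contains an arrow $i\to j$ with $i$ not reachable from $j$. Then Lemma~\ref{l:disp} applies with $a=Ls$, $b=0$.
\end{proof}

The induction step splits into two cases, according to whether the graph of arrows is strongly connected.

\begin{lemma}\label{l:sink}
If the graph is not strongly connected, the position can be settled.
\end{lemma}

\begin{proof}
Call a strongly connected component with no outgoing arrows a \emph{sink}. The sinks are exactly the minimal nonempty sets $U$ for which $E(U):=\bigcup_{i\in U}E(i)$ has $|U|$ elements. So they do not depend on the matching.

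Fix a sink $U$. The restriction $E_U$ of $E$ to the participants in $U$ and the shares in $E(U)$ is smaller than $E$. Put $Q=Q(E_U,C)$, and split the pieces into blocks of size $n(E_U,C)$.

Take a block $W$ and a pattern $\tau$ on the pieces outside $W$. Consider the divisions that agree with $\tau$ and place the pieces of $W$ in shares from $E(U)$. Restricted to these shares, they form a position for $E_U$. Settle it by induction and put back the other shares. The resulting division $A^{W,\tau}$ still agrees with $\tau$. Do this for all $W$ and $\tau$.

Let $h_i(W)$ be the largest absolute $\psi_i$-value of an interval moved in any of the runs for $W$, or $0$ if nothing was moved. Then we know a piece of $W$ whose $i$th amplitude is at least $h_i(W)/2$. Apply Lemma~\ref{l:sel} to the set of blocks, and fix $W_0\in P_0$. Form each new piece by uniting, for $i=1,\dots,k$, such a piece from a block of $P_i$, with each block used once. Put $\delta'_i=\max(\delta_i,\theta_i/2)$.

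The divisions $A^{W_0,\tau}$ shatter the new pieces. In each of them the members of $U$ have nonnegative leads, for a suitable matching on $U$. The leads of any $i\notin U$ have decreased by at most $2Q\theta_i\le4Q\delta_i'$. By Lemma~\ref{l:col}, we may assume that the matching on $U$ is always the same. We have obtained a derived position with the constant $kC+4Q$.

Treat every sink in this way. Only the shares of the current sink are altered, so in the end all members of all sinks have nonnegative leads. We may therefore put $\delta_i=0$ for them. If all $\delta_i$ now vanish, we are done. Otherwise apply Lemma~\ref{l:cal}. Its second alternative would place $i_0$ in a sink while $\delta_{i_0}>0$, which is impossible. So the position is settled.
\end{proof}

\begin{lemma}\label{l:strong}
If the graph is strongly connected, the position can be settled.
\end{lemma}

\begin{proof}
We may assume that $k\ge2$, that $\pi$ is the identity and, by Lemma~\ref{l:cal}, that (\ref{e:cal}) holds for everybody. Let $C$ be the current constant. Multiplying a charge by a positive number changes nothing in the problem, and we shall do this twice.

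The plan is to make certain comparisons exact and then descend to the scale of the remaining discrepancies. On that scale they produce a large lead.

\smallskip
\textbf{Step 1. Freeing the marked intervals.}
Let $N$ be a large multiple of $k$. By (\ref{e:cal}) and the pigeonhole principle, we can keep $N+n$ pieces and rescale the charges so that, for every $i$, the numbers $s\psi_i(Y_p)$ lie in $[1,1+1/N]$ and have minimum $1$. Then $\delta_i\le\Omega_i\le L$.

Keep the divisions in which each share contains $N/k$ of the first $N$ pieces. They shatter the other $n$ pieces. If each of these divisions has a lead exceeding $H(C)L$, apply Lemma~\ref{l:lead}. Otherwise fix one with no such lead, and remove $Y_1,\dots,Y_N$ from its shares. The remaining sets $B_1,\dots,B_k$ satisfy
$$|\psi_i(B_i)-\psi_i(B_j)|\le C_1:=\lceil(C+H(C))L\rceil+1\qquad(i\to j).$$

\smallskip
\textbf{Step 2. Exact equalities.}
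Lay $Y_1,\dots,Y_N$ end to end, and call a subinterval of the resulting line a \emph{stretch}. A stretch $S$ consists of some number $m$ of whole intervals $Y_p$ and at most two fragments. Hence
\begin{equation}\label{e:str}
|s\psi_i(S)-m|\le L':=4L+1\quad\text{for all }i.
\end{equation}

Add the first $m_1=k(C_1+2L')$ intervals to $B_1$. Choose a spanning tree of arrows directed away from participant $1$, and go through it from the root. For an arrow $i\to j$ of the tree, let $i$ cut off the next stretch, to be added to $B_j$, so that afterwards
\begin{equation}\label{e:tie}
\psi_i(B_j)=\psi_i(B_i).
\end{equation}
Let $m_j$ be the number of whole intervals in this stretch. The required value of $s\psi_i$ is within $C_1+L'$ of $m_i$, so (\ref{e:str}) gives $|m_j-m_i|\le C_1+2L'$. By induction along the tree, all the required values are positive and all $m_j$ are at most $2m_1$. Therefore the cuts exist for large $N$, and the number of intervals used does not depend on $N$. From now on $B_j$ denotes the enlarged set.

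Participant $1$ now cuts the rest of the line into stretches of equal $\psi_1$-value. For large $N$, we can make their number divisible by $k$ and the common value of $s\psi_1$ lie in $[2L',4L']$. These stretches are our new pieces $X_p$. By (\ref{e:str}), each contains between $1$ and $5L'$ whole intervals. So it has at most $5L'+2$ segments, and $\|X_p\|_i\ge1$ and $|\psi_i(X_p)|\le6L'$ for all $i$. Put
$$\alpha_i=\diam\{\psi_i(B_j):j\in E(i)\},\qquad \beta_i=\diam\{\psi_i(X_p)\}_p,\qquad \eta_i=\max(\alpha_i,\beta_i).$$
Then $\beta_1=0$, and all $\eta_i$ are bounded by a constant $C_2$ depending only on $C$ and $E$. If all $\eta_i$ vanish, adding equally many pieces to each $B_j$ solves $E$. Assume that they do not.

\smallskip
\textbf{Step 3. Descent to a smaller scale.}
Set aside $2k$ \emph{spare} pieces, including a most valuable and a least valuable piece for each participant. Add two spare pieces to each $B_j$, and deal out the other pieces by Lemma~\ref{l:bal}. Put $\rho=2k^2+3$. In every resulting division $A$, and for every arrangement of the spare pieces two to a share,
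\begin{equation}\label{e:rho}
|\psi_i(A_j\setminus B_j)-\psi_i(A_l\setminus B_l)|\le\rho\beta_i\quad\text{for all }i,j,l.
\end{equation}
Let $R\ge C_2$ be an integer depending only on $C$ and $E$, to be specified at the end, and put $\delta_i=\eta_i/R\le1$. All leads of $i$ are at least $-(\rho+1)R\delta_i$, so we have a derived position. Its pieces do not include the spare ones.

Apply Lemma~\ref{l:cal} to it. Unless it is settled, we get new $s$, $i_0$ and $Y_p$ for which (\ref{e:cal}) holds for everybody. Then apply Lemma~\ref{l:tr}, with empty $Z_p$ and $T=k(\rho+1)RL+1$.

Rescale the charges so that $s\psi_i(Y_{p_0})=1$ for all $i$, and rescale $\alpha_i,\beta_i,\eta_i,\delta_i,\delta_i'$ with them. For the position given by Lemma~\ref{l:cal}, we now have $1\le\Omega_i\le L$ and $\delta_{i_0}=\Omega_{i_0}$. Together with (\ref{e:cal}), this shows that for the final pieces
\begin{equation}\label{e:scale}
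1/L\le\|X_p\|_i\le L,\qquad \delta'_i\le L,\qquad R\le\max_i\eta_i\le RL .
\end{equation}
These pieces have at most $k2^k(5L'+2)$ segments each, whatever $R$ is.

\smallskip
\textbf{Step 4. A discrepancy that payments cannot remove.}
For a division $A$, define
$$\Delta(A)=\inf_{x\in\mathbb R^k}\ \max_i\ \diam\{\psi_i(A_j)+x_j:j\in E(i)\}.$$
We claim that in each division of the current family the spare pieces can be rearranged so that
\begin{equation}\label{e:def}
\Delta(A)\ge R/\kappa,\qquad \kappa=4k^3\rho .
\end{equation}
Put $\alpha=\max_i\alpha_i$ and $\beta=\max_i\beta_i$. By (\ref{e:scale}), $\max(\alpha,\beta)\ge R$.

Suppose first that $\beta\le R/(2k\rho)$, so that $\alpha\ge R$. If for some $x$ all the diameters for $B=(B_1,\dots,B_k)$ are at most $D$, then (\ref{e:tie}) gives $|x_i-x_j|\le D$ along the arrows of the tree. Hence $\diam\{x_j\}\le(k-1)D$ and $\alpha\le kD$. So $\Delta(B)\ge R/k$, and (\ref{e:rho}) yields
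$$\Delta(A)\ge R/k-\rho\beta\ge R/(2k).$$

Suppose now that $\beta>R/(2k\rho)$. There are two spare pieces $S,S'$ such that the numbers $d_l=\psi_l(S)-\psi_l(S')$ satisfy $d_l=\beta$ for some $l$, while $d_1=0$. A simple path from that participant to participant $1$ contains an arrow $i\to j$ with $d_i-d_j\ge\beta/k$. This arrow lies on a simple cycle. The differences of $d$ around the cycle sum to zero, so the cycle has another arrow $i'\to j'$, with $j'\ne j$ and $d_{i'}-d_{j'}\le0$.

Let $w(A)$ be the sum of $\psi_l(A_{l'})-\psi_l(A_l)$ over the arrows $l\to l'$ of the cycle. Adding $x_j$ to the values of the $j$th share, for each $j$, does not change this sum. So $|w(A)|\le k\Delta(A)$. Arrange the spare pieces with $S$ in the share $j$ and $S'$ in the share $j'$. Exchanging these two pieces decreases $w$ by
$$(d_i-d_j)-(d_{i'}-d_{j'})\ge\beta/k .$$
Thus $\Delta(A)\ge\beta/(2k^2)$ for one of the two arrangements. This proves (\ref{e:def}).

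\smallskip
\textbf{Step 5. Payments.}
Fix a division $A$ rearranged as in Step~4, and choose a matching $\pi'$ maximizing $\sum_i\psi_i(A_{\pi'(i)})$. Whenever $\pi'(l)\in E(i)$, give the ordered pair $(i,l)$ the weight $\psi_i(A_{\pi'(l)})-\psi_i(A_{\pi'(i)})$. By maximality, no cycle has positive weight. Let $x_{\pi'(i)}$ be the largest weight of a path starting at $i$, the empty path included. Then
$$\psi_i(A_{\pi'(i)})+x_{\pi'(i)}\ge\psi_i(A_j)+x_j\qquad(j\in E(i)).$$
By (\ref{e:def}), at least one of these inequalities holds with a margin of $R/\kappa$. By (\ref{e:rho}) and (\ref{e:scale}), we have $0\le x_j\le k(\rho+1)RL$.

Subtract from the $x_j$ their mean, and round them to integers with zero sum, with errors less than $1$. Make the transfer of Lemma~\ref{l:tr}, taking as coefficients these integers multiplied by $s$. Each $\psi_i(A_j)$ changes by $x_j$ minus the mean, up to an error of $1+\delta_i'\le2L$. So with respect to $\pi'$ all leads are now at least $-4L$, and one of them is at least $R/\kappa-4L$.

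Do this for every division of the family, and replace all $\delta_i$ by $1/L$. By (\ref{e:scale}), conditions (a) and (c) hold with the constant
$$C^*=\max\bigl(4L^2,\ k2^k(5L'+2)\bigr),$$
which depends only on $k$. We may therefore choose $R\ge C_2$ in advance so that $R/\kappa-4L>H(C^*)L$. Since $\Omega_i\le L$, Lemma~\ref{l:lead} settles the position.
\end{proof}

Lemmas~\ref{l:sink} and~\ref{l:strong} complete the induction and prove Proposition~\ref{p:main}.

\section{Construction of a strong solution for charges}

It remains to produce an initial position. This is the only place where the cost depends on $K$.

\begin{proof}[Proof of Theorem~\ref{t:up}]
For each $i$, use binary search to find the largest integer $e\in[0,\log_2K]$ with $\|M\|_i\ge2^e\lambda_i$. This takes at most $\log_2\log_2K+2$ tests, of two queries each. After rescaling, $1\le\|M\|_i<2$ for all $i$.

Let $E=\{1,\dots,r\}^2$, $C=24r^2(2r^2+1)$ and $n=n(E,C)$. Let $N$ be the number given by Lemma~\ref{l:bal} for $k=r$ and this $n$.

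The \emph{$\theta$-walk} of the $i$th participant starts at $0$. From each of its points $t$ it goes to the least $t'>t$ with $|\psi_i([t,t'])|=\theta$, as long as there is one. We call $[t,t']$ a \emph{link}, and call the walk \emph{long} if it has at least $2rN$ links. This can be checked with $4rN$ cuts.

The $2$-walk has no links. A walk with $u$ links gives $\|M\|_i<(u+1)\theta$, so the $\theta$-walk is long when $\theta\le1/(2rN)$. Trying $\theta=1,\frac12,\frac14,\dots$, we therefore find, in a bounded number of queries, a number $\delta_i$ such that the $\delta_i$-walk is long and the $2\delta_i$-walk is not.

Call the right ends of the links of all the $2\delta_i$-walks \emph{nodes}. There are fewer than $2r^2N$ nodes. An interval with no interior node has $\psi_i$-value at most $4\delta_i$ in absolute value, for every $i$. Among the first $2rN$ links of each $\delta_i$-walk, at least $rN$ have at most $2r$ interior nodes. Keep only these links.

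We next choose $N$ kept links for each participant, all pairwise disjoint. Among the participants not yet served, take one whose $N$th remaining link ends first, and give her her first $N$ remaining links. For every other unserved participant, delete the links that begin before this endpoint. Each of them loses at most $N$ links, so the procedure can be carried out $r$ times.

Let $X_p$ consist of the $p$th chosen link of every participant. It has $r$ segments, and
$$\|X_p\|_i\ge\delta_i,\qquad |\psi_i(X_p)|\le4r(2r+1)\delta_i\le12r^2\delta_i .$$
Cut the rest of $M$ at the nodes, and regard each resulting interval as a piece. Add empty pieces to make the total number divisible by $r$. Now apply Lemma~\ref{l:bal} with $\eta_i=24r^2\delta_i$, the pieces $X_1,\dots,X_N$ being distinguished. It gives an $(n,C)$-position for $E$ whose divisions are partitions of $M$.

By Proposition~\ref{p:main}, we find a partition $A$ and a matching $\pi$ with nonnegative leads. Then $F_i=A_{\pi(i)}$ is a strong solution. The number of queries after the binary search, and the number of intervals in the solution, are bounded in terms of $r$.
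\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:rate}]
For the lower bound, take $K=1/(2\varepsilon)$ and divide the charges of Theorem~\ref{t:low} by $K$. Envy at most $\varepsilon$ for the new charges means envy at most $1/2$ for the old ones.

For the upper bound, put $\lambda=\varepsilon/(2c_r)$, and test for each $i$ whether $\|M\|_i\ge\lambda$. If not, replace $\psi_i$ by Lebesgue measure, whose answers we can supply ourselves. Apply Theorem~\ref{t:up} with $\lambda_i=\lambda$ and $K=1/\lambda$. At most $c_r$ further evaluations ensure that all endpoints of the result occur in actual queries.

A participant whose charge was kept has no envy. For a replaced participant, each of the at most $c_r$ intervals of the solution has absolute value at most $2\lambda$. So her envy is at most $2c_r\lambda=\varepsilon$. Finally, $\log_2\log_2K$ exceeds $\log_2\log_2(1/\varepsilon)$ by at most a constant depending on $r$.
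\end{proof}

\section{Conclusion}

For a fixed number $r\ge3$ of charges of total variation $1$, the smallest envy that can be guaranteed with $q$ queries of the kind considered here is $\exp(-2^{\Theta(q)})$ as $q\to\infty$. An exact solution in a bounded number of queries does not require the Hahn sets. It is enough to know each amplitude $\|M\|_i>0$ within a factor of two, as Theorem~\ref{t:up} with $K=2$ shows.

Three questions remain. The coefficient of $\log_2\log_2K$ has been located only between $\lfloor r/3\rfloor$ and $2r$. Our constant $c_r$ is very large, and the proof does not show whether it can be made polynomial, as it can for measures \cite{Az}. Finally, the algorithm relies on cuts that return the first point at which an arbitrary level is reached. We make no claim about the optimal rate when a participant may return any such point, or when the level is restricted as in \cite{FH}.

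\end{document}
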